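# How much local information it takes to lose consistency in large level-triggered consensus networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ noisy single integrators on a complete graph with a long-term quadratic consensus cost. If the controllers use only broadcast data, level triggering with a common threshold costs one third as much as periodic control at the same triggering rate. If each controller also reads its own state at every triggering instant, level triggering is worse than periodic control for large $n$, i.e., it is inconsistent. We make each of these readings available independently with probability $p$, so that the two known results are the cases $p=0$ and $p=1$. We prove that, as $n\to\infty$, consistency is lost at the sharp threshold $p=\ln n/\sqrt{2n}$. A vanishing fraction of the local information therefore already reverses the comparison. For every fixed $0<p<1$, the cost ratio converges to an explicit constant larger than one, for example $\pi^2/(18\ln^2 2)\approx1.14$ at $p=1/2$, whereas it is known to tend to one at $p=1$. We also prove, for every $n\ge2$, that any $p>0$ gives a strictly lower event-triggered cost than $p=0$ at the same triggering rate.

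## 1 Introduction

Event-triggered control (ETC) lets the state decide when to communicate, while time-triggered control (TTC) follows a schedule. For a noisy integrator, Åström and Bernhardsson [2] showed that a level-triggering rule needs only a third of the periodic cost at the same average rate. An ETC scheme that is at least as good as the best periodic scheme in such a comparison is called *consistent*.

In consensus problems, both outcomes occur. Antunes et al. [1] found a level-triggered scheme on complete graphs to be consistent. For a closely related scheme, Meister, Aurzada, Lifshits, and Allgöwer [12,13] proved inconsistency for large numbers of agents, with a cost ratio that tends to one [12, Corollary 1].

The work closest to ours is that of Meister, Antunes, and Allgöwer [11], who traced this difference to the information used by the controllers. With broadcast information alone, the ratio of the ETC cost to the TTC cost is $1/3$ [11, Theorem 9]. If every controller also uses its local state at every triggering instant, the ratio exceeds one in large networks [11, Theorem 12]. That the extra information improves the ETC cost itself is observed there numerically.

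These two scenarios are extremes. They leave open how much local information is needed to destroy consistency, and whether the resulting loss always vanishes in large networks. Other known causes of inconsistency, namely packet loss and delay in the shared network [5,14,16], do not bear on these questions, since all broadcasts here are received at once.

We answer both questions by giving each controller its local state with probability $p$ at each triggering instant. Dynamics, graph, cost, and triggering rule are those of [11]. Our main contributions are:

(a) We show that, as the number $n$ of agents grows, consistency is lost at the sharp threshold $p_n^\star=\ln n/\sqrt{2n}$. For any $\varepsilon\in(0,1)$ and large $n$, this extends inconsistency from $p=1$ to all $p\ge(1+\varepsilon)p_n^\star$, and consistency from $p=0$ to all $p\le(1-\varepsilon)p_n^\star$.

(b) For fixed $0<p<1$, we compute the limit of the cost ratio in closed form. It is strictly larger than one, and about $1.22$ at $p=0.85$.

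(c) We prove for all $n\geq2$ and $p>0$ that the ETC cost at a given rate is lower than for $p=0$.

On the technical side, we identify an optimal time-triggered schedule for every $p$ and derive an exact expression for the ETC cost. Several of our tools have earlier sources. The idea that irregular triggering instants cause inconsistency is from [12], and quartic test functions for event-triggered integrators appear in [9]. The martingale in Appendix B adapts a device from the theory of Fleming–Viot particle systems [6,18]. The limit dynamics in Appendix C are those of the self-correcting point process [10], and moment recursions like ours are familiar from additive-increase multiplicative-decrease processes [8]. Brownian particles that are reset in random batches are studied in [7], but with resets at external Poisson times.

Section 2 sets up the problem and Section 3 treats the control inputs. Section 4 contains the consistency analysis and ends with the main result, Theorem 9. Section 5 evaluates the limit formulas, and Section 6 concludes.

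*Notation:* The Laplacian of the complete graph is $L=nI_n-1_n1_n^\top$. We write $\ell:=\ln n$ and $\mathrm{Li}_2(p):=\sum_{k\ge1}p^k/k^2$. The supremum norm is $\|\cdot\|$, the $L^r$-norm is $\|\cdot\|_r$, and $\nu(\varphi):=\int\varphi\,\mathrm d\nu$. The letter $C$ denotes positive constants that do not depend on $n$ or, outside Appendix C, on $p$. A possibly random quantity is $\tilde O(\epsilon)$ if, for each $r<\infty$, its $L^r$-norm is at most $C_r\ell^{C_r}\epsilon$ for large $n$. By Hölder's inequality, such bounds can be multiplied.

## 2 Problem formulation

We take the model from [11] and enlarge its family of information scenarios.

### 2.1 Setup

There are $n\ge2$ agents with scalar states

$$\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i,\qquad x_i(0)=0,\tag{1}$$

where the $v_i$ are independent standard Wiener processes and the inputs may be impulsive. Performance is measured by

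$$J:=\limsup_{M\to\infty}\frac1M\,\mathbb E\left[\int_0^Mx(t)^\top Lx(t)\,\mathrm dt\right].\tag{2}$$

**Definition 1 (Consistency, cf. [1,11])** *An ETC scheme is* consistent *if its cost* (2) *does not exceed that of the best periodic scheme with the same average triggering rate, in the same information scenario.*

### 2.2 Triggering instants

At each global triggering instant $t_k$, $k\geq1$, one agent, the *sender*, broadcasts to all others. Simultaneous broadcasts are counted separately. With $N(t)$ the number of instants in $(0,t]$, the global triggering rate is $\lambda:=\limsup_{M\to\infty}\mathbb E[N(M)]/M$. A TTC scheme is any deterministic sequence of instants and senders.

### 2.3 Information scenarios

Fix $p\in[0,1]$ and put $q:=1-p$. At each triggering instant, every controller other than the sender's obtains a *reading* of its own state with probability $p$. The outcomes are independent of each other and of the noise.

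We say that agent $i$ is *updated* when it sends or obtains a reading. Let $r_i(t)$ be its latest update time in $[0,t]$, or zero if there is none. Controller $i$ has the information

$$\mathcal I^p_{t,i}:=\mathcal I_t^{\mathrm b}\cup\{x_i(s)\mid 0\le s\le r_i(t)\},$$

where $\mathcal I^{\mathrm b}_t$ contains each agent's path up to its latest broadcast. The *age* and *error* of agent $i$, and the mean square error, are

$$a_i(t):=t-r_i(t),\qquad e_i(t):=v_i(t)-v_i(r_i(t)),\qquad V:=\frac1n\sum_{i=1}^ne_i^2 .$$

Thus, $e_i$ is the difference between $x_i$ and the local controller's prediction of it. In the ETC scheme, agent $i$ sends as soon as

$$|e_i(t)|\ge\Delta,\tag{3}$$

with a common threshold $\Delta>0$. This presumes that an agent's trigger knows which readings have reached its controller.

The cases $p=0$ and $p=1$ are the two schemes of [11]. As there, readings do not count as transmissions. At equal triggering rates, ETC and TTC obtain readings at the same average rate.

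## 3 Optimal control inputs

We first verify that an impulsive input remains optimal for every $p$. Let $\mathcal G_t$ be generated by the triggering instants, senders, and reading outcomes up to $t$, together with the paths of all $v_i$ on $[0,r_i(t)]$.

**Lemma 2** *Given $\mathcal G_t$, the errors $e_i(t)$ are independent and symmetric. Under TTC, $e_i(t)$ is Gaussian with variance $a_i(t)$. Under* (3)*, it has the law of a Wiener process at time $a_i(t)$, conditioned on not having left $(-\Delta,\Delta)$. Given the ages and the sender, the same description holds for the non-senders just before and just after a triggering instant.*

**PROOF.** By the strong Markov property, we may drive $e_i$ by a new independent Wiener process after each update of agent $i$. Under TTC, the observed history puts no condition on the $n$ processes currently in use. Under (3), it requires exactly that the $i$-th of them has an exit time larger than $a_i(t)$. Each of these conditions is symmetric and concerns a single process. At a triggering instant, only the condition on the sender changes. ∎

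**Proposition 3** *Consider a TTC scheme or the rule* (3)*. Let $\bar c_0=0$, and let $\bar c_k$ be a common consensus point computed from $\mathcal I^{\mathrm b}_{t_k}$. Put $\hat x_{i,k}:=x_i(t_k^-)$ if agent $i$ is updated at $t_k$, and $\hat x_{i,k}:=\bar c_{k-1}$ otherwise. Then*

$$u_i(t)=\sum_{k\ge1}\delta(t-t_k)(\bar c_k-\hat x_{i,k})$$

*is optimal under the information sets $\mathcal I^p_{t,i}$, and its cost is $n(n-1)\limsup_{M\to\infty}M^{-1}\int_0^M\mathbb E[V(t)]\,\mathrm dt$.*

**PROOF.** For any admissible input, $x(t)-e(t)$ is $\mathcal G_t$-measurable. Lemma 2 and $L\succeq0$ give

$$\mathbb E[x^\top Lx]\ge\mathbb E[e^\top Le]=n(n-1)\mathbb E[V].$$

The stated input yields $x(t)=\bar c_k1_n+e(t)$ on $[t_k,t_{k+1})$ and therefore attains equality. ∎

All schemes below use this input.

## 4 Consistency analysis

We compute the periodic baseline, describe the stationary ETC loop, and then treat small and large $p$ separately.

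### 4.1 The periodic baseline

**Proposition 4** *Among all TTC schemes with rate at most $\lambda$, equidistant instants $t_k=k/\lambda$ with senders in cyclic order are optimal. Their cost is $J_{\mathrm{TT}}=n(n-1)D/\lambda$, where*

$$D:=\frac12+\sum_{k=1}^{n-1}q^k\Big(1-\frac kn\Big).$$

*For $p=0$ we have $D=n/2$, and for $p>0$,*

$$pD=1-\frac p2-\frac{q(1-q^n)}{np}.\tag{4}$$

**PROOF.** By Lemma 2, $n\mathbb E[V(t)]=\int_0^t\sum_i\mathbb P(a_i(t)\ge s)\,\mathrm ds$. If $(t-s,t]$ contains $k$ triggering instants, the integrand is at least $g(k):=q^k\max(n-k,0)$.

The piecewise linear interpolation of $g$ is convex and nonincreasing. For fixed $s$, the long-term average of $k$ over $t$ is at most $\lambda s$. Jensen's inequality and Fatou's lemma give

$$J\ge(n-1)\int_0^\infty g(\lambda s)\,\mathrm ds=n(n-1)D/\lambda .$$

For the cyclic scheme, the integrand equals $g(k)$ and $k\in\{\lfloor\lambda s\rfloor,\lceil\lambda s\rceil\}$, so equality holds. Summing the series yields (4). ∎

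Let $\rho_n(p):=J_{\mathrm{ET}}/J_{\mathrm{TT}}$, where $J_{\mathrm{ET}}$ is the cost under (3) and $J_{\mathrm{TT}}$ is taken at the same rate. Consistency means $\rho_n(p)\le1$. By Brownian scaling, neither $\lambda J_{\mathrm{ET}}$ nor $\rho_n(p)$ depends on $\Delta$, so we set $\Delta=1$.

For $p=0$, [11, Proposition 8 and Theorem 9] give $\lambda=n$, $J_{\mathrm{ET}}=n(n-1)/6$, and $\rho_n(0)=1/3$.

### 4.2 The stationary event-triggered loop

Let $\tau$ be the exit time of a Wiener process $v$ from $(-1,1)$, with density $f$, survival function $S$, and hazard rate $h=f/S$. Classically, $\mathbb E[\tau]=1$ and

$$\Lambda(y):=\mathbb E[e^{-y\tau}]=\frac1{\cosh\sqrt{2y}},\qquad f(a)=\sum_{j\ge0}\frac{2(-1)^j(2j+1)}{\sqrt{2\pi a^3}}e^{-(2j+1)^2/(2a)}.$$

The product formula for $\cosh$ shows that $\tau$ is a sum of independent exponential variables with rates $(2j-1)^2\pi^2/8$, $j\ge1$. Hence $f$ is log-concave, and $h$ is increasing and bounded by the smallest rate $\pi^2/8$, cf. [4]. In particular, the residual time from any age is stochastically smaller than $\tau$. The series gives $h(0)=0$ and

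$$\ln h(a)=-\frac1{2a}+O\Big(\ln\frac1a\Big),\qquad \frac{h'(a)}{h(a)}\sim\frac1{2a^2}\qquad(a\to0).\tag{5}$$

Put $b(a):=\mathbb E[v(a)^2\mid\tau>a]\in[0,1]$. Optional stopping gives $(Sb)'=S-f$, that is, $b'=1-h(1-b)$. Define

$$H:=\sum_ih(a_i),\qquad \dot H:=\sum_ih'(a_i),\qquad B:=\frac1n\sum_ib(a_i).$$

Since $h'/h=f'/f+h$ and $f'/f$ is decreasing, (5) implies $h'/h\le C(1+a^{-2})$. It also implies $h'\le C/n$ for $a\le1/(4\ell)$. Thus, for all ages,

$$0\le\dot H\le K(H+1),\qquad K:=C\ell^2.\tag{6}$$

The ages form a Markov process. They grow at unit speed, agent $i$ sends at rate $h(a_i)$, and the ages of updated agents drop to zero.

Let $p>0$. The loop regenerates whenever all agents are updated at once. This happens with probability $p^{n-1}$ at each instant, so the cycles have finite mean. Long-term averages are therefore expectations under a stationary law.

From now on, $\mathbb P$ and $\mathbb E$ refer to this law. The symbols $\mathbb P^0$, $\mathbb E^0$, and $\mathrm{Var}^0$ refer to the stationary (Palm) law just before a triggering instant [3], and a superscript $+$ marks values just after it. For functions $F$ of the ages,

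$$\lambda=\mathbb E[H],\qquad\lambda\mathbb E^0[F]=\mathbb E[HF],\qquad\mathbb E[V]=\mathbb E[B],\qquad\rho_n(p)=\frac{\lambda\mathbb E[V]}D.\tag{7}$$

**Lemma 5** *Let $0<p\le1$, $\alpha:=\lambda/n$, and $\sigma^2:=(p\lambda)^2\mathrm{Var}^0(V)$. Then*

$$p\lambda\mathbb E^0[V]=1-q\alpha,\qquad\alpha<1,\qquad6\,\mathbb E[V]\le1,\tag{8}$$

$$\Big(1+\frac{2+3q}n\Big)p\lambda\mathbb E[V]=\Big(1-\frac p2\Big)(1+\sigma^2)-q\alpha+\frac{pq}2\alpha^2,\tag{9}$$

$$p\,\mathbb E[H^{r+1}]\le rK\,\mathbb E[H^r+H^{r-1}]\qquad(r\ge1).\tag{10}$$

Appendix A contains the proof.

Comparing (9) with (4) exposes two competing effects. ETC gains the term $q\alpha$ because its broadcasts remove the largest errors. It loses the term $\sigma^2$ because the readings arrive at irregular levels of the mean square error.

### 4.3 Controller rarely using the local state

For $0<p<1$, define

$$c:=\frac{np}q,\qquad m:=1+c,\qquad\gamma:=\operatorname{arcosh}m,\qquad\kappa:=\frac{\gamma^2}2,\qquad\eta:=\frac mn,\qquad\beta:=-\ln q.$$

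For small $p$, the number $c$ is roughly the number of readings an agent obtains per own broadcast. Note that $\kappa$ is a function of $c$.

**Proposition 6** *As $n\to\infty$, the following hold.*

(i) *Uniformly for $0<p\le n^{-1/4}$,*

$$\rho_n(p)=R_0(c)\big(1+\tilde O(\sqrt\eta)\big),\qquad R_0(c):=\frac{c-\kappa}{c-1+e^{-c}}.$$

(ii) *Uniformly for $n^{-3/4}\le p\le n^{-1/4}$,*

$$\rho_n(p)=1+(1+o(1))\frac p4-(1+o(1))\frac{\ln^2(np)}{2np}.$$

We prove this in Appendix B.

### 4.4 Controller frequently using the local state

For larger $p$, a rough bound on $\sigma$ decides consistency.

**Proposition 7** *For all sufficiently large $n$ and all $n^{-1/4}\le p\le1$, we have $\rho_n(p)\ge1+p^2/(C\ell^4)$.*

**PROOF.** By (8) and $V\le1$, we have $1\le\lambda(p+1/n)$. Hence $\lambda\geq p\lambda\ge1/2$. Then (10) gives $p\mathbb E[H^2]\le3K\lambda$, and so

$$\lambda\le\mathbb E^0[H]\le3K/p.$$

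Condition on the ages $a^+$ just after a triggering instant, and let $T$ be the next inter-event time. It has hazard rate $H(t)=\sum_ih(a_i^++t)$ and mean at most one. By (6), its density satisfies

$$H(t)e^{-\int_0^tH}\le\Big(H^++K\int_0^tH+Kt\Big)e^{-\int_0^tH}\le H^++2K,$$

where we used $t\,\mathbb P(T>t\mid a^+)\le1$. A density bounded by $d$ has variance at least $1/(12d^2)$. Since $H^+\le H$, Jensen's inequality gives

$$\mathbb E^0[\mathrm{Var}(T\mid a^+)]\ge\frac{p^2}{300K^2}.$$

Just before the next instant, the mean square error is $V^++T+I$, with $I:=\frac2n\sum_i\int_0^Te_i\,\mathrm dv_i$. The Itô isometry gives $\mathbb E^0[I^2]\le4/(n\lambda)\le8/n$. Lemma 2 gives $\mathrm{Var}(V^+\mid a^+)\le1/n$.

The map $X\mapsto\mathbb E^0[\mathrm{Var}(X\mid a^+)]^{1/2}$ is a seminorm bounded by the standard deviation. Therefore

$$\mathrm{Var}^0(V)^{1/2}\ge\frac p{18K}-\frac4{\sqrt n},$$

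and $\sigma^2\ge p^2/(C\ell^4)$ for large $n$.

By (4) and (9), $\rho_n(p)\ge(1+\sigma^2-2\alpha)/(1+5/n)$. The claim follows because $1/n$ and $\alpha\le3K/(np)$ are both $o(p^2/\ell^4)$ in the stated range. ∎

For fixed $p$, the loss can be determined exactly.

**Proposition 8** *For fixed $0<p<1$,*

$$\lim_{n\to\infty}\lambda\mathbb E[V]=\frac12+\int_0^1\frac{y\,\mathrm dy}{e^{\beta y}-1}=\frac12+\frac{\mathrm{Li}_2(p)}{\ln^2(1-p)}.$$

We prove this in Appendix C.

### 4.5 Relating the previous results

Together, these estimates give our main result.

**Theorem 9** *Consider the agents* (1) *on the complete graph with cost* (2)*, information sets $\mathcal I^p_{t,i}$, triggering rule* (3) *with any $\Delta>0$, and the optimal input of Proposition 3. Let $p_n^\star:=\ln n/\sqrt{2n}$.*

(i) *For every $\varepsilon\in(0,1)$ there is an $n_0$ such that, for all $n\ge n_0$,*

$$\rho_n(p)<1\quad\text{if }\ 0\le p\le(1-\varepsilon)p_n^\star,\qquad\qquad\rho_n(p)>1\quad\text{if }\ (1+\varepsilon)p_n^\star\le p\le1 .$$

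(ii) *For every fixed $0<p<1$,*

$$\lim_{n\to\infty}\rho_n(p)=R(p):=\frac p{2-p}\left(1+\frac{2\,\mathrm{Li}_2(p)}{\ln^2(1-p)}\right)>1 .$$

**PROOF.** (i) We have $\rho_n(0)=1/3$, and Proposition 7 covers $p\ge n^{-1/4}$.

For $0<p\le n^{-3/4}$, we first show that $\kappa>1-e^{-c}$. This is clear if $\kappa\ge1$. For $\kappa<1$, it follows from

$$c=\sum_{k\ge1}\frac{(2\kappa)^k}{(2k)!}<\sum_{k\ge1}\frac{\kappa^k}k=-\ln(1-\kappa).$$

Thus $1-R_0$ is positive and continuous on $(0,\infty)$. It tends to $2/3$ as $c\to0$ and is asymptotic to $\kappa/c$ as $c\to\infty$. Consequently, $1-R_0(c)\ge1/(C(1+c))\ge n^{-1/4}/C$. The error in Proposition 6(i) is $\tilde O(n^{-3/8})$, so $\rho_n(p)<1$ for large $n$.

For $n^{-3/4}\le p\le n^{-1/4}$, Proposition 6(ii) shows that $\rho_n(p)-1$ has the sign of

$$(1+o(1))\frac{np^2}{2\ln^2(np)}-1 .$$

The fraction is increasing in $p$ on this range. At $p=(1\pm\varepsilon)p_n^\star$, it tends to $(1\pm\varepsilon)^2$.

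(ii) By (4),

$$D\to\frac{2-p}{2p}=\frac12+\frac1{e^\beta-1}.$$

The limit follows from (7) and Proposition 8. It exceeds one because $e^{\beta y}-1<y(e^\beta-1)$ for $0<y<1$. ∎

Although readings can destroy consistency, they always improve on the broadcast-only ETC scheme. For $p=1$, the next statement proves the numerical observation in [11, Section 4.3].

**Proposition 10** *For all $n\ge2$ and $0<p\le1$, the ETC cost is strictly smaller than the ETC cost for $p=0$ at the same global triggering rate.*

**PROOF.** The scale-invariant quantity $\lambda J_{\mathrm{ET}}/(n(n-1))$ equals $n/6$ for $p=0$. For $p>0$, it equals $n\alpha\mathbb E[V]$, which is less than $n/6$ by (8). ∎

## 5 Numerical example

Table 1 evaluates the two limit formulas. Its entries are not simulation results for finite $n$.

**Table 1.** Limiting cost ratios as $n\to\infty$.

| $c=\lim np$ | $\to0$ | $1$ | $10$ | $100$ | $1000$ |
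|---|---|---|---|---|---|
| $R_0(c)$ | $0.333$ | $0.361$ | $0.581$ | $0.868$ | $0.972$ |

| fixed $p$ | $0.1$ | $0.25$ | $0.5$ | $0.85$ | $0.99$ |
|---|---|---|---|---|---|
| $R(p)$ | $1.026$ | $1.067$ | $1.141$ | $1.224$ | $1.127$ |

The factor-three advantage fades on the scale $p\asymp1/n$, well before the sign of the comparison changes at $p_n^\star$. Moreover, $R(p)\to1$ as $p\to0$ and as $p\to1$. In large networks, the relative disadvantage of level triggering is thus largest at an intermediate amount of information.

## 6 Conclusions

For level-triggered consensus of single integrators on a large complete graph, consistency is lost when the controllers obtain their local states with probability about $\ln n/\sqrt{2n}$. With a fixed probability strictly between zero and one, periodic control wins by an explicit constant factor in the limit. The reason is that a triggering instant then also determines when all other agents can be updated, and this favors regular timing.

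Theorem 9 is asymptotic and does not provide an explicit $n_0$. It also relies on independent readings and a common constant threshold. We have not treated correlated readings or other triggering rules.

## A Proof of Lemma 5

In stationarity, the mean Itô drift of a smooth function of $e\in[-1,1]^n$ and $\lambda$ times its mean jump add up to zero. Let $V_4:=\frac1n\sum_ie_i^4$. The drifts of $V$, $V_4$, and $V^2$ are $1$, $6V$, and $(2+4/n)V$.

At a triggering instant, the sender has $e_i^2=1$, and every other error is kept with probability $q$. Hence

$$\mathbb E[V^+\mid e]=q(V-\tfrac1n),\qquad \mathbb E[V_4^+\mid e]=q(V_4-\tfrac1n),\qquad\mathrm{Var}(V^+\mid e)=\tfrac{pq}n(V_4-\tfrac1n).$$

The balances for $V$ and $V_4$ are

$$1=\alpha+p\lambda\mathbb E^0[V-\tfrac1n],\qquad6\mathbb E[V]=\alpha+p\lambda\mathbb E^0[V_4-\tfrac1n].$$

They imply (8), since $V_4\le V$ and $V>1/n$ almost surely under $\mathbb P^0$. Using the second of them, the balance for $V^2$ becomes

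$$\Big(2+\frac4n\Big)\mathbb E[V]=\lambda\mathbb E^0\big[V^2-q^2(V-\tfrac1n)^2\big]-\frac qn\big(6\mathbb E[V]-\alpha\big).$$

Multiply by $p\lambda/2$ and insert $(p\lambda)^2\mathbb E^0[V^2]=(1-q\alpha)^2+\sigma^2$. The left side of (9) is then equal to

$$\Big(1-\frac p2\Big)\big((1-q\alpha)^2+\sigma^2\big)+q^2\alpha(1-q\alpha)+\frac{p^2q}2\alpha^2,$$

which expands to the right side.

Finally, $H^+\le H$, and the conditional mean of $H^+$ is at most $qH$. So the conditional mean of $(H^+)^r$ is at most $qH^r$. The balance for $H^r$ gives $p\mathbb E[H^{r+1}]\le r\mathbb E[H^{r-1}\dot H]$, and (6) yields (10). ∎

## B Proof of Proposition 6

After weighting by $q^{-N(t)}$, the empirical age distribution has linear mean dynamics. We use this to compute its mean and variance. Sections B.1 and B.2 hold for all $0<p<1$.

### B.1 A tilted renewal process

Since $m\Lambda(\kappa)=1$, the function $\tilde f(a):=me^{-\kappa a}f(a)$ is a probability density. It belongs to a sum of independent exponential variables with rates $\kappa+(2j-1)^2\pi^2/8$. Its mean is $\tanh(\gamma)/\gamma$. Its hazard rate $\tilde h$ is increasing and at most $\kappa_1:=\kappa+\pi^2/8$. Its survival function obeys $\tilde S(a)\le S(a)\le Ce^{-1.2a}$.

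Define

$$w(a):=e^{\kappa a}\frac{\tilde S(a)}{S(a)}=m\,\mathbb E[e^{-\kappa(\tau-a)}\mid\tau>a],\qquad\nu(\mathrm da):=\frac{\kappa m}ce^{-\kappa a}S(a)\,\mathrm da .$$

Then

$$1=w(0)\le w\le m,\qquad mh=\tilde hw,\qquad w'=(\kappa+h-\tilde h)w.\tag{B.1}$$

The Laplace transforms of $S$ and $Sb$ are

$$\frac{1-\Lambda(y)}y\qquad\text{and}\qquad\frac{1-\Lambda(y)}{y^2}-\frac{\Lambda(y)}y.\tag{B.2}$$

It follows that $\nu$ is a probability measure with

$$\nu(h)=\frac\kappa c,\qquad\nu(b)=\frac1\kappa-\frac1c,\qquad\omega:=\frac1{\nu(w)}=\frac{2\tanh(\gamma/2)}\gamma.\tag{B.3}$$

Let $U$ be the renewal density of $\tilde f$. With $\zeta=\sqrt{\gamma^2+2z}$, its Laplace transform is

$$\hat U(z)=\frac m{\cosh\zeta-m}=2\coth\gamma\sum_{j\ge1}\sinh(j\gamma)e^{-j\zeta}.$$

Termwise inversion and then Poisson summation give

$$U(t)=\coth\gamma\sum_{j\in\mathbb Z}\frac{j\,e^{-(j-\gamma t)^2/(2t)}}{\sqrt{2\pi t^3}}=\coth\gamma\sum_{k\in\mathbb Z}(\gamma+2\pi\mathrm ik)e^{(2\pi\mathrm ik\gamma-2\pi^2k^2)t}.\tag{B.4}$$

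We need two consequences. First,

$$\int_0^\infty U'(t)^2\,\mathrm dt\le C\gamma^5\qquad\text{if }\gamma\ge1.\tag{B.5}$$

For $t\le1/(2\gamma)$, we have $|j-\gamma t|\ge|j|/2$, and the first series gives $|U'|\le C$. For $t\ge1/(2\gamma)$, the second series gives

$$|U'(t)|\le C\sum_{k\ge1}(\gamma^2k+k^3)e^{-2\pi^2k^2t}\le C(\gamma^2/t+1/t^2)\le C\gamma^2/t .$$

Second, let $Q_t$ be the Markov semigroup of the age of the renewal process with lifetime density $\tilde f$. For bounded $\psi$,

$$\|Q_t\psi-\omega\nu(w\psi)\|\le C\kappa_1e^{-t}\|\psi\|.\tag{B.6}$$

To see this, note that $|U(t)-\gamma\coth\gamma|\le C\kappa_1e^{-t}$. For $t\le1$, this follows from $U\le\|\tilde h\|\le\kappa_1$. For $t\ge1$, pair the terms $\pm k$ in (B.4) and use $|\sin(2\pi k\gamma t)|\le2\pi k\gamma t$. Now

$$Q_t\psi(0)=(\tilde S\psi)(t)+\big((\tilde S\psi)*U\big)(t),\tag{B.7}$$

while $\omega\nu(w\psi)=\gamma\coth\gamma\int_0^\infty\tilde S\psi$. This proves (B.6) at age zero. For other ages, condition on the first renewal time. It is stochastically smaller than $\tau$, and $\mathbb E[e^\tau]<\infty$.

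### B.2 A martingale

For the stationary loop, put $W_t:=\sum_iw(a_i(t))$ and

$$Y_t:=\frac{e^{-\kappa t}q^{-N(t)}}{W_0},\qquad\mu_t(\psi):=Y_t\sum_i(w\psi)(a_i(t)),\qquad Z_t:=\mu_t(1)=Y_tW_t.$$

Note that $\mu_0$ is a probability measure. All moments below are finite, because the intensity of $N$ is at most $n\pi^2/8$.

Fix $t_*>0$ and a bounded continuous $\psi$. We claim that $\mu_t(Q_{t_*-t}\psi)$ is a martingale on $[0,t_*]$.

Write $\varphi=wQ_{t_*-t}\psi$. Along a growing age, the time derivative of $Q_{t_*-t}\psi(a_i)$ is $\tilde h(a_i)\big(Q_{t_*-t}\psi(a_i)-Q_{t_*-t}\psi(0)\big)$. By (B.1), the derivative of the process between triggering instants is

$$-Y_t\sum_ih(a_i)\big(m\varphi(0)-\varphi(a_i)\big).$$

If agent $i$ sends, let $\xi_j$ indicate that agent $j$ obtains no reading. Since $n/q-(n-1)=m$, the jump is

$$Y_{t^-}\Big[m\varphi(0)-\varphi(a_i)+\frac1q\sum_{j\ne i}(\xi_j-q)\big(\varphi(a_j)-\varphi(0)\big)\Big].\tag{B.8}$$

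The derivative compensates the mean jumps, which proves the claim.

In particular, $\mathbb E[Z_t]=1$. Since $W_t/W_0\ge1/m$, we get $\mathbb E[q^{-N(t)}]\le me^{\kappa t}$. Jensen's inequality and $t\to\infty$ give

$$\beta\lambda\le\kappa.\tag{B.9}$$

### B.3 Concentration and part (i)

Let $p\le n^{-1/4}$, let $n$ be large, and put $t_*:=\ell^2$. Then

$$q\ge\tfrac12,\qquad\max(p,1/n)\le\eta\le3n^{-1/4},\qquad\kappa_1\le C\ell^2,\qquad\omega\ge1/(C\ell).$$

We use two standard inequalities for $r\ge2$. For a compensated jump martingale $X$ with $X_0=0$ and predictable quadratic variation $\langle X\rangle$, we have [15]

$$\mathbb E\sup_{t\le t_*}|X_t|^r\le C_r\,\mathbb E\Big[\langle X\rangle_{t_*}^{r/2}+\sum_{t\le t_*}|X_t-X_{t^-}|^r\Big].$$

Rosenthal's inequality [17] is the same bound for a sum of independent centered variables.

Let $\|\psi\|\le1$, so that $|\varphi|\le w$. By Rosenthal's inequality, the conditional $r$-th absolute moment of (B.8) is at most

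$$C_rY^r\big(m^r+(pmW)^{r/2}+pm^{r-1}W\big)\le C_rY^rm(\eta W)^{r-1},$$

where we used $m\le\eta W$ and $p\le\eta$. Jumps occur at rate $H\le\kappa_1W/m$. Their $r$-th absolute moments therefore accumulate at a rate of at most $C_r\kappa_1\eta^{r-1}Z^r$. Hence

$$\Big\|\sup_{t\le t_*}\big|\mu_t(Q_{t_*-t}\psi)-\mu_0(Q_{t_*}\psi)\big|\Big\|_r\le C_r\sqrt{\eta\kappa_1t_*}\,\Big\|\sup_{t\le t_*}Z_t\Big\|_r .$$

Take $\psi=1$ and use $\eta\kappa_1t_*\to0$ to obtain $\sup_{t\le t_*}|Z_t-1|=\tilde O(\sqrt\eta)$. With (B.6), it follows for general $\psi$ that

$$\mu_{t_*}(\psi)=\omega\nu(w\psi)+\tilde O(\sqrt\eta)\|\psi\|.\tag{B.10}$$

For bounded continuous $\varphi$, write $\nu_n(\varphi):=\frac1n\sum_i\varphi(a_i)$. Apply (B.10) to $1/w$ and to $(\varphi-\nu(\varphi))/w$, noting that $|\nu(\varphi)|\le\|\varphi/w\|/\omega$. At time $t_*$, this gives

$$nY=\omega+\tilde O(\sqrt\eta),\qquad nY\big(\nu_n(\varphi)-\nu(\varphi)\big)=\tilde O(\sqrt\eta)\|\varphi/w\|.$$

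By Markov's inequality, the probability of $nY<\omega/2$ is smaller than any power of $1/n$. On that event, $|\nu_n(\varphi)-\nu(\varphi)|\le2m\|\varphi/w\|$. Consequently,

$$\nu_n(\varphi)=\nu(\varphi)+\tilde O(\sqrt\eta)\|\varphi/w\|.\tag{B.11}$$

By stationarity, (B.11) holds at each fixed time. Since $nY_t=Z_t/\nu_n(w)$ and $\nu_n(w)\ge1$, we also have $nY_t=\omega+\tilde O(\sqrt\eta)$ for each $t\le t_*$, with uniform constants.

Apply (B.11) to $h$ and $b$. We have $\|h/w\|\le\kappa_1/m$ and $\|b/w\|\le1$. By (B.3), $\nu(h)\ge1/m$ and $\nu(b)\ge1/(C\kappa_1)$, where for small $c$ we use $\nu(b)\to1/6$. Thus

$$H=\frac{q\kappa}p\big(1+\tilde O(\sqrt\eta)\big),\qquad B=\Big(\frac1\kappa-\frac1c\Big)\big(1+\tilde O(\sqrt\eta)\big).\tag{B.12}$$

Taking expectations gives $\lambda\mathbb E[V]=n(c-\kappa)c^{-2}(1+\tilde O(\sqrt\eta))$.

For the baseline, let $G(c):=\int_0^1e^{-cy}(1-y)\,\mathrm dy=(c-1+e^{-c})/c^2$. Comparing the sum defining $D$ with an integral gives $|D-nG(n\beta)|\le1$. Moreover,

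$$n\beta=c(1+O(p)),\qquad G(c)\asymp(1+c)^{-1},\qquad|G'(c)|\le C(1+c)^{-2}.$$

Hence $D=nG(c)(1+O(\eta))$, and (7) proves part (i).

### B.4 The variance and part (ii)

Now assume also $p\ge n^{-3/4}$. Then $\eta\sim p$ and $\gamma\sim\ln(np)\asymp\ell$. Put

$$\psi:=\frac{b-\nu(b)}w,\qquad\varphi_s:=wQ_s\psi .$$

We have $\|\psi\|\le1$ and $\nu(w\psi)=0$. By (B.6), $\|Q_s\psi\|\le C\kappa_1e^{-s}$. At time $t_*$,

$$\mu_{t_*}(\psi)=nY\big(B-\nu(b)\big)=\omega\big(B-\nu(b)\big)+\tilde O(\eta).\tag{B.13}$$

The left side is the terminal value of a martingale whose initial value is $O(\kappa_1e^{-\ell^2})$. In particular, $\mathbb E[B]-\nu(b)=\tilde O(\eta)$.

*Step 1: the quadratic variation.* By (B.8), the predictable quadratic variation at time $t_*-s$ grows at the rate

$$nY^2\Big[\nu_n\big(h(m\varphi_s(0)-\varphi_s)^2\big)+\frac pqH\,\nu_n\big((\varphi_s-\varphi_s(0))^2\big)-\frac pq\nu_n\big(h(\varphi_s-\varphi_s(0))^2\big)\Big].$$

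Each of the three integrands is at most $C\kappa_1mw$. By (B.11), (B.12), and $nY=\omega+\tilde O(\sqrt\eta)$, the rate equals $\omega^2\Gamma_s/n+\tilde O(\eta^{3/2})$, where

$$\Gamma_s:=\nu\big(h(m\varphi_s(0)-\varphi_s)^2\big)+\kappa\,\nu\big((\varphi_s-\varphi_s(0))^2\big).$$

The integral of $\Gamma_s$ over $s>t_*$ is smaller than any power of $1/n$. Thus (B.13) yields

$$\mathbb E\big[(B-\nu(b))^2\big]=\frac1n\int_0^\infty\Gamma_s\,\mathrm ds+\tilde O(\eta^{3/2}).\tag{B.14}$$

*Step 2: reduction to age zero.* The functions $\varphi_s$ are continuously differentiable with bounded derivatives. By (B.1), the backward equation of $Q_s$ reads

$$\partial_s\varphi_s=\mathcal L\varphi_s,\qquad\mathcal L\varphi:=\varphi'+h(m\varphi(0)-\varphi)-\kappa\varphi .$$

Integration by parts gives $\nu(\mathcal L\varphi)=0$, so $\nu(\varphi_s)=\nu(\varphi_0)=0$. Direct expansion gives

$$2\varphi\mathcal L\varphi-\mathcal L(\varphi^2)=-h(m\varphi(0)-\varphi)^2+mc\,h\,\varphi(0)^2-\kappa\varphi^2 .$$

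Integrating against $\nu$, we obtain $\frac{\mathrm d}{\mathrm ds}\nu(\varphi_s^2)=-\Gamma_s+\kappa(m+1)\varphi_s(0)^2$. Therefore

$$\int_0^\infty\Gamma_s\,\mathrm ds=\nu(\varphi_0^2)+\kappa(m+1)\int_0^\infty\varphi_s(0)^2\,\mathrm ds,\qquad\nu(\varphi_0^2)\le1.\tag{B.15}$$

*Step 3: the remaining integral.* Let $y=\kappa+z$. By (B.2), (B.3), and (B.7), the Laplace transform of $s\mapsto\varphi_s(0)$ is

$$\frac1{1-m\Lambda(y)}\left[-\frac{z(1-\Lambda(y))}{\kappa y^2}+\frac{1-m\Lambda(y)}{cy}\right]=-\frac z{\kappa y^2}+\frac1{cy}-\frac c{m\kappa}\,\frac{z\hat U(z)}{y^2}.$$

Since $U(0)=0$, inversion gives

$$\varphi_s(0)=\Big(s-\frac1\kappa\Big)e^{-\kappa s}+\frac{e^{-\kappa s}}c-\frac c{m\kappa}\int_0^ste^{-\kappa t}U'(s-t)\,\mathrm dt .$$

The first term has $L^2(0,\infty)$-norm $\frac12\kappa^{-3/2}$. The second has norm $c^{-1}(2\kappa)^{-1/2}=o(\kappa^{-3/2})$. By Young's inequality and (B.5), the third has norm at most $C\kappa^{-3}\gamma^{5/2}=o(\kappa^{-3/2})$.

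As $(m+1)/n\sim p$ and $\kappa^2/n=o(p)$, equations (B.14) and (B.15) give

$$\kappa^2\,\mathbb E\big[(B-\nu(b))^2\big]\sim\frac p4 .$$

*Step 4: passage to triggering instants.* By (7) and (B.12), the density of the age law under $\mathbb P^0$ with respect to that under $\mathbb P$ is $H/\lambda=1+\tilde O(\sqrt\eta)$. Hence $\mathbb E^0[B]-\nu(b)=\tilde O(\eta)$ and $\kappa^2\mathrm{Var}^0(B)\sim p/4$.

By Lemma 2, $\mathbb E^0[(V-B)^2]\le1/n$. By (B.12), $p\lambda\sim\kappa$. We conclude that

$$\sigma^2\sim\frac p4,\qquad\alpha\sim\frac\kappa{np}\sim\frac{\ln^2(np)}{2np}.$$

Both quantities tend to zero, and $1/(np)=o(\alpha)$. Dividing (9) by (4) gives $\rho_n(p)=1+\sigma^2-(1+o(1))\alpha$. All estimates are uniform in the stated range, which proves part (ii). ∎

## C Proof of Proposition 8

Fix $0<p<1$. Then $\kappa\sim\ell^2/2$ and $K=O(\kappa)$. By (B.9) and (10), all moments of $X_n:=H/\kappa$ are bounded in $n$.

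### C.1 Counting instants in short windows

Let $N_y$ be the number of triggering instants in $(-y/\ell,0]$. Let $\Pi_y$ be the number of agents with $a_i(0)\ge y/\ell$.

Draw a dummy reading outcome for each sender as well. The number $\Xi_k$ of agents without a reading at the first $k$ instants after $-y/\ell$ is then binomial with parameters $n$ and $q^k$. We have

$$\Pi_y\ge\Xi_k-k\ \text{ on }\{N_y\le k\},\qquad\Pi_y\le\Xi_k\ \text{ on }\{N_y\ge k\}.\tag{C.1}$$

Fix $y\ge1$ and $0<\delta<1/2$, and take $k=\lfloor(1-\frac1{2y}-\delta)\ell/\beta\rfloor$. By Chebyshev's inequality, $\Xi_k-k\ge nq^k/2$ except with probability $O(n^{-\delta})$. If in addition $N_y\le k$, then (5) gives

$$H\ge h(y/\ell)\,nq^k/2\ge n^{\delta+o(1)}.$$

Since $\mathbb E[H]=O(\ell^2)$, Markov's inequality yields

$$\mathbb P\Big(\frac{\beta N_y}\ell\le1-\frac1{2y}-\delta\Big)\le n^{-\delta+o(1)}.\tag{C.2}$$

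On the other hand, (B.9) gives $\mathbb E[\beta N_y/\ell]\le y/2+o(1)$. The gap between $y/2$ and $1-1/(2y)$ is $(y-1)^2/(2y)$. Therefore

$$d(y):=\limsup_{n\to\infty}\mathbb E\Big|\frac{\beta N_y}\ell-\frac y2\Big|\le\frac{(y-1)^2}y\qquad(y\ge1).$$

By stationarity, $N_{1+y}-N_1$ has the law of $N_y$, so $d(y)\le y^2$ for all $y>0$. Splitting a window into $j$ equal parts gives $d(y)\le j\,d(y/j)\le y^2/j$. Hence $d\equiv0$:

$$\frac{\beta N_y}\ell\to\frac y2\ \text{ in }L^1\text{ for every }y>0,\qquad\text{and so}\qquad\frac{\beta\lambda}\kappa\to1.\tag{C.3}$$

Next, apply (C.2) with $y=1$ and $\delta=1/12$ to three consecutive windows. Except with probability $n^{-1/12+o(1)}$, we have $\beta N_3>5\ell/4$. By (C.1), for large $n$,

$$\mathbb P\big(\max_ia_i\ge3/\ell\big)\le n^{-1/13}.\tag{C.4}$$

### C.2 Growth of the triggering intensity

By (C.1), (C.3), and (5), the agents with $\ell a_i\in[y_1,y_2]$ contribute at most

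$$n^{1-y_1/2-1/(2y_2)+o(1)}$$

to $H$, with probability tending to one. For $y_1=y_2=y$, the exponent tends to $-(y-1)^2/(2y)$, which is negative unless $y=1$. The agents with $\ell a_i\le1/3$ contribute at most $n^{-1/2+o(1)}$.

Fix $\varepsilon>0$, cover $[1/3,3]\setminus(1-\varepsilon,1+\varepsilon)$ by finitely many short intervals, and use (C.4). The agents with $|\ell a_i-1|\ge\varepsilon$ then contribute $o(1)$ to $H$ in probability. By the termwise bound behind (6), they contribute $o(\kappa^2)$ to $\dot H$.

For all other agents, (5) gives $h'/h=\kappa(1+O(\varepsilon)+o(1))$. Since $\varepsilon$ is arbitrary,

$$\frac{\dot H}{\kappa^2}-X_n\to0\tag{C.5}$$

in probability. By (6) and the moment bounds on $X_n$, the convergence holds in every $L^r$.

### C.3 A moment bound for the error

We show that $A_n:=\kappa B$ is bounded in $L^2(\mathbb P)$.

Under $\mathbb P^0$, let $T$ be the following inter-event time. Let $\Omega_0$ be the event that all ages are below $3/\ell$, that $X_n\ge\ell^{-3}$, and that $H^+\ge qH/2$. We claim that $\mathbb P^0(\Omega_0^{\mathrm c})=O(\ell^{-3})$.

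For the first condition, use (7), (C.4), and the Cauchy–Schwarz inequality. For the second, use

$$\mathbb P^0(X_n<y)\le y\kappa/\lambda\le Cy.\tag{C.6}$$

For the third, the conditional second moment of $H^+-qH$ is at most $H\max_ih(a_i)$. Under the first two conditions, this is at most $n^{-1/6+o(1)}H^2$, and Chebyshev's inequality applies.

The hazard rate integrated up to $T$ is a standard exponential variable $\mathcal E$, independent of the past. For ages up to $4/\ell$ and large $n$, (5) gives $h'/h\ge\kappa/17$. On $\Omega_0$, the hazard rate at time $t\le1/\ell$ is therefore at least $H^+e^{\kappa t/17}$, and

$$\kappa\min(T,1/\ell)\le17\ln\Big(1+\frac{\mathcal E}{qX_n}\Big).$$

By (C.6), the right side has a bounded third moment. The complement of $\Omega_0$ contributes $O(\ell^{-6})$ to $\mathbb E^0[\min(T,1/\ell)^3]$. Finally, $\mathbb P^0(T>t)\le S(t)^n$ gives

$$\mathbb E^0[T^3;\,T>1/\ell]\le S(1/\ell)^{n-1}\mathbb E[\tau^3]\le\exp(-n^{1/2+o(1)}).$$

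Altogether, $\mathbb E^0[T^3]=O(\kappa^{-3})$.

Between instants, $B$ grows at a rate of at most one. Moreover, $|B^+-qB|\le1$, and its conditional second moment is at most $1/n$. In $L^3(\mathbb P^0)$, stationarity thus gives

$$\|B\|_3\le q\|B\|_3+n^{-1/3}+\|T\|_3,$$

so that $\|B\|_3=O(1/\kappa)$. It follows that

$$\mathbb E[B^2]\le\lambda\,\mathbb E^0[T(B+T)^2]=O(\kappa^{-2}).$$

### C.4 The limit equations

Let $(X,A)$ be any subsequential weak limit of $(X_n,A_n)$ under $\mathbb P$. By the moment bounds, $\mathbb E[X_n^r]$ and $\mathbb E[A_nX_n^r]$ converge along this subsequence for every $r\ge0$. By (C.3), $\mathbb E[X]=1/\beta$.

For $\delta>0$, let $F(x,y)$ be one of $\ln(x+\delta)$, $(x+\delta)^r$, and $y(x+\delta)^r$. Consider the stationary balance for $F(X_n,A_n)$, divided by $\kappa$. In the drift, use (C.5) and the fact that $B$ grows at rate $1+O(H/n)$. In the jumps, the conditional second moments of $X_n^+-qX_n$ and $A_n^+-qA_n$ are at most $CX_n/\kappa$ and $\kappa^2/n$. The moment bounds allow us to pass to the limit:

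$$\mathbb E\big[XF_x(X,A)+F_y(X,A)+X\big(F(qX,qA)-F(X,A)\big)\big]=0 .$$

For $F=\ln(x+\delta)$, letting $\delta\to0$ gives $\mathbb P(X>0)=\beta\mathbb E[X]=1$.

Put $\Phi(r):=\mathbb E[X^r]$ and $\Psi(r):=\mathbb E[AX^r]$. For $r\ge0$, the other test functions give, as $\delta\to0$,

$$r\Phi(r)=(1-q^r)\Phi(r+1),\qquad r\Psi(r)+\Phi(r)=(1-q^{r+1})\Psi(r+1).\tag{C.7}$$

Both functions are positive, since $X>0$ and $\Psi(1)=1/p$. They are continuous on $[0,\infty)$, smooth on $(0,\infty)$, and log-convex by Hölder's inequality.

### C.5 Solving for the mean error

Define

$$\chi(r):=(1-q^r)\frac{\Psi(r)}{\Phi(r)},\qquad g(r):=\frac{1-q^r}r=\int_0^\beta e^{-rs}\,\mathrm ds .$$

Then (C.7) becomes

$$\chi(r+1)=\chi(r)+g(r),\qquad\chi(0)=0,$$

and the right derivative at zero is $\chi'(0)=\beta\mathbb E[A]$.

The recursion determines $\chi$ only up to a periodic function. As in the Bohr–Mollerup theorem, log-convexity removes this freedom.

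For integers $k\to\infty$, we have $\chi(k)=\sum_{j<k}g(j)=\ln k+O(1)$ and $\chi(k+1)/\chi(k)=1+O(1/k)$. Hence both $\Phi(k+1)/\Phi(k)$ and $\Psi(k+1)/\Psi(k)$ equal $k(1+O(1/k))$.

The derivative of a convex function at $k$ lies between its increments over $[k-1,k]$ and $[k,k+1]$. So $(\ln\Phi)'(k)$ and $(\ln\Psi)'(k)$ both equal $\ln k+O(1/k)$. It follows that $\chi'(k)=O(\ln k/k)\to0$.

Differentiating the recursion and summing now yields

$$\beta\mathbb E[A]=-\sum_{j\ge0}g'(j)=\int_0^\beta\frac{s\,\mathrm ds}{1-e^{-s}}=\frac{\beta^2}2+\int_0^\beta\frac{s\,\mathrm ds}{e^s-1}.$$

The substitution $t=1-e^{-s}$ shows that the last integral is $\mathrm{Li}_2(p)$, and $s=\beta y$ gives the other form in the proposition.

The value of $\mathbb E[A]$ is the same for every subsequence. By (7) and (C.3),

$$\lambda\mathbb E[V]=\frac\lambda\kappa\,\mathbb E[A_n]\to\frac{\mathbb E[A]}\beta=\frac12+\frac{\mathrm{Li}_2(p)}{\beta^2}.\qquad∎$$
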